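\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\J}{\mathcal J}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\begin{document}

\title[Dividends and reinsurance of catastrophe jumps]{Optimal dividend and reinsurance strategies when catastrophe jumps are reinsured}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the dividend problem of Liang, He and Wu, in which a continuously adjusted retention ratio multiplies the drift, the Brownian part and the jumps of the surplus. We assume a positive mean, a positive volatility and a L\'evy measure with finite first absolute moment. Their formula for the optimal return is incorrect, and barrier strategies can fail in their model. We characterize the true optimal return and find its power order at zero. For downward jumps, under a monotonicity condition on an explicit function of one variable, we solve the problem in closed form up to the first dividend barrier. The optimal retention is then linear in the surplus until it reaches one. This solution holds for all initial capitals if, in addition, the claims have a log-convex tail or satisfy an explicit bound. For upward jumps a barrier is always optimal and the retention is monotone. For two-sided jumps a barrier is optimal under explicit smallness conditions, if the claims are bounded or have a log-convex tail.

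\medskip\noindent{\bf MSC}(2020): Primary 91G05, 93E20; Secondary 60G51, 49L25.
\end{abstract}
\maketitle

\section{Introduction}

This paper is about an insurance company that decides, at every instant, how much to pay in dividends and what share of its business to cede to a reinsurer on the original terms. The business is a L\'evy process whose jumps represent catastrophes. The company maximizes the expected discounted dividends paid up to ruin.

Without jumps, H{\o}jgaard and Taksar \cite{HT} solved the problem in closed form. With jumps but without reinsurance, it is treated by scale functions. For downward jumps see Avram, Palmowski and Pistorius \cite{APP}, Loeffen \cite{L}, and Loeffen and Renaud \cite{LR}, who proved that a barrier is optimal when the claim tail is log-convex. For upward jumps see Bayraktar, Kyprianou and Yamazaki \cite{BKY}. For two-sided jumps see Yuen and Yin \cite{YY}, together with the reservations of Noba \cite{No}. With both jumps and reinsurance, the closest work is that of Azcue and Muler \cite{AM05}. In the Cram\'er--Lundberg model they identified the value as the smallest viscosity solution of the HJB equation and proved that a band strategy is optimal. Aljaberi, Khedher and Mnif \cite{AKM} recently obtained semi-explicit formulas in a model with capital injections, for exponential claims and a retention revised at discrete dates. We know of no valid closed-form solution in which a continuously adjusted retention acts on the jumps.

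Liang, He and Wu \cite[Theorem 4.2]{LHW} proposed such a solution, for finite L\'evy measures with positive mean and under two restrictions on the parameters. Their first-order condition omits the jump integral, and each branch of their candidate is inserted in that integral as if it were valid on the whole line. Example \ref{ex3} shows that the resulting formula is wrong whenever the jumps are upward, as they are in all their examples. Example \ref{ex4} shows that barrier optimality itself can fail under their conditions on the jumps.

Our main result, Theorem \ref{main}, replaces that theorem. For a positive mean, a positive volatility and any L\'evy measure with finite first absolute moment, it characterizes the optimal return and gives its exponent at zero. It also contains the following.
\begin{enumerate}
\item For downward jumps satisfying condition (M) below, the optimal retention is $\min\{x/x_0,1\}$ with an explicit $x_0$. The first dividend barrier, and the optimal return up to it, are given by a scale function.
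\item For downward jumps with a log-convex tail, a barrier is optimal for all parameter values. Thus the criterion of \cite{LR} survives dynamic reinsurance in this model. For two-sided jumps we give explicit sufficient conditions.
\item For upward jumps a barrier is always optimal and the retention is monotone. Where no reinsurance is bought, the optimal return is an explicit function of the distance to the barrier.
\end{enumerate}
Two observations drive the proofs. Under (M), the optimal return minus its power part is convex. Also, the Hamiltonian satisfies an inequality when surplus and retention are rescaled together. The other tools are borrowed: Perron's method \cite{I}, semiconcavity and limits of strategies as in \cite{AM10}, and the concave envelope method of \cite{ALL}, used for dividends in \cite{GMRR}.

Section 2 sets up the model. Section 3 solves the HJB equation. Section 4 proves a verification theorem and the main result. Section 5 gives examples and counterexamples, and Section 6 concludes.

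\section{Mathematical model with reinsured jumps}

Fix $\mu,\sigma,c,k>0$ and a measure $\nu$ on $\R\setminus\{0\}$, possibly infinite, with $\int|z|\,\nu(dz)<\infty$. Here $k$ is the adjusted risk rate of \cite{LHW}. Let $\Pi$ be the image of $\nu$ under $z\mapsto kz$, and put
\[
m_\pm=\int z^\pm\,\Pi(dz),\quad \rho=\mu-m_++m_-,\quad \bar\mu=\mu+m_-,\quad
\gamma_*=\frac{2c\sigma^2}{2c\sigma^2+\bar\mu^2}.
\]
The sizes of the downward jumps are called claims. The business is
\[
X_t=\rho t+\sigma B_t+\int_0^t\!\!\int z\,N(ds,dz),
\]
where $B$ is a Brownian motion and $N$ is a Poisson measure with intensity $ds\,\Pi(dz)$. So $\E X_1=\mu$: all jumps are compensated, as in the generator of \cite{LHW}.

A strategy $\pi$ consists of a filtered probability space carrying $(B,N)$, a predictable retention $a_t\in[0,1]$, and an adapted, nondecreasing, right-continuous dividend process $L$ with $L_{0-}=0$. The surplus and the ruin time are
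\[
R_t=x+\int_0^ta_s\,dX_s-L_t,\qquad \tau=\inf\{t\ge0:R_t\le0\}.
\]
A payment may not exceed the surplus: $\Delta L_t\le(R_{t-}+a_t\Delta X_t)^+$. Set
\begin{equation}\label{prob}
J(x,\pi)=\E\int_{[0,\tau]}e^{-ct}\,dL_t,\qquad V(x)=\sup_\pi J(x,\pi).
\end{equation}
The optimal return of \cite{LHW}, with initial time $s$ and cost factor $\beta$, is $\beta e^{-cs}V(x)$.

Functions of the surplus are extended by zero to $(-\infty,0]$. Write
\[
\J_au(x)=\int[u(x+az)-u(x)]\,\Pi(dz),\qquad h_u(x,a)=a\rho u'(x)+\J_au(x)-cu(x),
\]
and $\A_au(x)=\frac12\sigma^2a^2u''(x)+h_u(x,a)$. For $0<\zeta\le1$,
\begin{equation}\label{power}
\A_ax^\zeta=x^\zeta\,[F_\zeta(a/x)-c],
\end{equation}
where
\[
F_\zeta(\theta)=\zeta\rho\theta-\tfrac12\zeta(1-\zeta)\sigma^2\theta^2+\int\big[((1+\theta z)^+)^\zeta-1\big]\Pi(dz),\qquad\theta\ge0.
\]
Apart from the positive part, this is the function maximized in Merton's problem with jumps \cite{OS}.

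We have $F_\zeta(\theta)\le\zeta\bar\mu\theta-\frac12\zeta(1-\zeta)\sigma^2\theta^2$ and $F_1(\theta)\ge\mu\theta$. Hence $\max F_\zeta$ is continuous in $\zeta\in(0,1)$, is at most $c$ at $\gamma_*$, and tends to infinity as $\zeta\uparrow1$. Moreover $F_\zeta/\zeta$ is nondecreasing in $\zeta$. So there is a unique $\gamma\in[\gamma_*,1)$ with
\begin{equation}\label{gamma}
\max_{\theta\ge0}F_\gamma(\theta)=c.
\end{equation}
We write $F=F_\gamma$, let $\theta_0>0$ be its smallest maximizer, and put $x_0=1/\theta_0$.

\section{The solution of the HJB equation for (\ref{prob})}

The HJB equation is
\begin{equation}\label{hjb}
\max\Big\{1-u'(x),\ \max_{0\le a\le1}\A_au(x)\Big\}=0,\qquad x>0.
\end{equation}
By a \emph{solution} we mean a continuous $u$, zero on $(-\infty,0]$, such that $u'$ is locally Lipschitz on $(0,\infty)$, $1\le u'(x)\le u(x)/x$, $u'(x)=1$ for large $x$, and (\ref{hjb}) holds almost everywhere.

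If $u$ is nondecreasing and $u(x)/x$ is nonincreasing, then
\begin{equation}\label{lip}
|u(x+y)-u(x)|\le|y|\,u(x)/x,\qquad x>0,\ y\in\R.
\end{equation}
So for a solution, $h_u$ is continuous on $(0,\infty)\times[0,1]$, and $h_u(x,0)<0$. Consequently
\[
H_u(x)=\max_{0<a\le1}\frac{2h_u(x,a)}{\sigma^2a^2}
\]
is continuous, and its maximizers are locally bounded away from $0$. Equation (\ref{hjb}) says that $u''+H_u\le0$ a.e., with equality on the open set $\{u'>1\}$. On that set $u$ is $C^2$, and the maximizers in $H_u$ and in (\ref{hjb}) coincide.

This section has four results. The first holds for every $\Pi$.

\begin{theorem}\label{t1}
Equation (\ref{hjb}) has a solution $\psi$. With $D=\{\psi'>1\}$ and $b=\sup D$, the following hold.
\begin{enumerate}
\item[(i)] $0<b\le\bar\mu/c$, and $\psi(x)/x^\gamma$ lies between two positive constants on $(0,b]$.
\item[(ii)] $H_\psi\le0$ on $(0,\infty)\setminus D$, and $H_\psi(b)=0$.
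\item[(iii)] $h_\psi(b,1)=0$, and $h_\psi(x,a)<0$ for $x\ge b$ and $a<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the least supersolution.} Let $\A_a[u,\varphi]$ denote $\A_au$ with $u',u''$ replaced by $\varphi',\varphi''$. Let $\mathcal S$ be the class of continuous $u$, zero on $(-\infty,0]$, with two properties. First, $u(x)-x$ is nondecreasing and bounded on $[0,\infty)$. Second, $\A_a[u,\varphi](x)\le0$ for all $a$ whenever a $C^2$ function $\varphi$ touches $u$ locally from below at $x>0$.

Put $\bar x=\gamma_*\bar\mu/c$. Let $\bar u(x)=(\bar\mu/c)(x/\bar x)^{\gamma_*}$ on $[0,\bar x]$, continued with slope $1$. This function is $C^1$ and concave on $(0,\infty)$, so $a\rho\bar u'+\J_a\bar u\le a\bar\mu\bar u'$. By the choice of $\gamma_*$, $\bar u\in\mathcal S$.

Define $\psi=\inf\mathcal S$. If $u\in\mathcal S$ and $0<t\le1$, then $u(t\,\cdot)/t\in\mathcal S$. Hence $\psi(x)/x$ is nonincreasing. Also $\psi(x)-x$ is nondecreasing and $x\le\psi\le\bar u$. So $\psi$ is continuous and satisfies (\ref{lip}).

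Let $\varphi$ touch $\psi$ from below at $x$. We may assume that it does so strictly on a compact neighbourhood $I$. Choose $u_n\in\mathcal S$ with $u_n(x)\to\psi(x)$, and let $x_n$ minimize $u_n-\varphi$ on $I$. Then $x_n\to x$ and $u_n(x_n)\to\psi(x)$. Moreover $u_n(x_n+az)-u_n(x_n)\ge-C|z|$, by minimality for small $z$ and by $u_n\ge0$ otherwise. Since $u_n\ge\psi$, Fatou's lemma gives $\A_a[\psi,\varphi](x)\le0$. Thus $\psi\in\mathcal S$.

Next let $\varphi$ touch $\psi$ from above at $x$, with $\varphi'(x)>1$. We claim that
\begin{equation}\label{sub}
\max_a\A_a[\psi,\varphi](x)\ge0.
\end{equation}
If not, we may assume that on a compact neighbourhood $I$ the touching is strict, $\varphi'>1$ and $\max_a\A_a[\psi,\varphi]\le-\eta<0$. Let $u_\delta=\min\{\psi,\varphi-\delta\}$ on $I$ and $u_\delta=\psi$ elsewhere. For small $\delta$ the functions $\psi-u_\delta$ are uniformly Lipschitz with values in $[0,\delta]$. So $\J_a(\psi-u_\delta)\to0$ uniformly as $\delta\to0$, and $u_\delta$ satisfies the supersolution inequality where $u_\delta<\psi$. Where $u_\delta=\psi$ it inherits the inequality from $\psi$, because $u_\delta\le\psi$ everywhere. Then $u_\delta\in\mathcal S$, which contradicts minimality.

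Similarly, replace $\psi$ beyond $\bar\mu/c$ by its continuation with slope $1$. The new function $u\le\psi$ satisfies $\A_au\le\bar\mu-cx\le0$ there, so $u\in\mathcal S$. Hence $\psi'=1$ beyond $\bar\mu/c$.

\emph{Step 2: regularity.} A function touching $\psi$ at $x$ has slope in $[1,\psi(x)/x]$. Put $A=(|\rho|+m_++m_-)\psi(x)/x$. If $\varphi$ touches from below, the choice $a=1$ gives $\varphi''(x)\le2(A+c\psi(x))/\sigma^2$. If it touches from above with slope greater than $1$, then (\ref{sub}) gives $\varphi''(x)\ge-A^2/(2\sigma^2c\psi(x))$. If it touches from above with slope $1$, then $\varphi''(x)\ge0$, because $\psi(y)-y$ is nondecreasing.

So $\psi$ is locally semiconcave and semiconvex, and $\psi'$ is locally Lipschitz. At points of twice differentiability, Step 1 gives (\ref{hjb}). We have also shown:
\begin{equation}\label{touch}
\begin{gathered}
\text{if $\varphi$ touches $\psi$ from above at $x$,}\\
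\text{and $\varphi'(x)>1$ or $\varphi''(x)<0$, then $x\in D$.}
\end{gathered}
\end{equation}

\emph{Step 3: comparison.} Let $u$ be a linear combination of powers $x^\zeta$, $0<\zeta\le1$, and let $y>0$. Let $Y=[y,\infty)$; if $m_+=0$ we may also take $Y=\{y\}$.
\begin{enumerate}
\item[(a)] If $u\le\psi$ on $Y$ and $\max_a\A_au\ge0$ on $(0,y)$, then $u\le\psi$ on $[0,y]$.
\item[(b)] If $u\ge\psi$ on $Y$, $\max_a\A_au\le0$ on $(0,y)$, and $u'>1$ or $u''<0$ there, then $u\ge\psi$ on $[0,y]$.
\end{enumerate}
Indeed, at a negative minimum $-\delta$ of $\psi-u$ on $[0,y]$ we would have $0\ge\A_a[\psi,u]\ge\A_au+c\delta$ for all $a$. A positive maximum $\delta$ would be attained in $D$ by (\ref{touch}), and there $\A_a\psi\le\A_au-c\delta<0$ for all $a$.

Apply (a) to $u=x_0^{1-\gamma}x^\gamma$ and $y=x_0$, using (\ref{power}) with $a=x/x_0$. This gives $\psi\ge x_0^{1-\gamma}x^\gamma$ everywhere, and so $b>0$.

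For the upper bound fix $\zeta\in(\gamma,1)$ and $c'\in(c\gamma/\zeta,c)$, and let $u=Cx^\gamma-C'x^\zeta+2x$. With $\theta=a/x$,
\[
\A_au=Cx^\gamma[F(\theta)-c]-C'x^\zeta[F_\zeta(\theta)-c]+2x[F_1(\theta)-c].
\]
The first term is nonpositive. On the compact set $\{F\ge c'\}$ we have $F_\zeta\ge\zeta c'/\gamma>c$. So for large $C'$ the last two terms have a nonpositive sum there, for $x\le b$. Off that set, $c-F\ge\eta(1+\theta^2)$ for some $\eta>0$, while the last two terms are $O(x^\gamma(1+\theta^2))$. Hence for large $C$ all the hypotheses of (b) hold with $y=b$. This proves (i).

\emph{Step 4: proof of (ii).} If $x\notin D$ and $H_\psi(x)>0$, then $\psi''<0$ a.e.\ near $x$. Then $\psi'<1$ to the right of $x$, which is impossible. If $H_\psi(b)<0$, then $\psi''\ge0$ a.e.\ near $b$. Then $\psi'=1$ just to the left of $b$, contrary to the definition of $b$.

\emph{Step 5: a scaling inequality.} Let $u(y)=py^++v(y)$, where $v$ is nondecreasing, zero on $(-\infty,0]$, and equal to $q>0$ on $[y_0,\infty)$. For $y\ge y_0$,
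\[
h_u(y,a)=p\,[a\rho+\J_a(y^+)-cy]-\Big[cq+\int(q-v(y+az))\,\Pi(dz)\Big].
\]
Replace $(y,a)$ by $(ty,ta)$ with $t\ge1$. The first bracket is multiplied by $t$. The second does not increase, and it is at least $cq$. Therefore
\begin{equation}\label{scal}
h_u(ty,ta)\ge t\,h_u(y,a)+(t-1)cq,\qquad y\ge y_0,\ 1\le t\le1/a.
\end{equation}
Take $u=\psi$, $y_0=b$ and $t=1/a$. Together with (ii), this gives (iii).
\end{proof}

We next recall scale functions; see \cite[Sections 2 and 3]{KKR}. Consider a L\'evy process with no upward jumps and a nonzero Brownian part, with Laplace exponent $\kappa$ and generator $\mathcal G$. Its $c$-scale function is the increasing function $W\in C^1[0,\infty)$ with $W(0)=0$ and $\int_0^\infty e^{-sx}W(x)\,dx=1/(\kappa(s)-c)$ for large $s$. If $g$ vanishes on $(-\infty,0]$ and $g'$ is bounded and Lipschitz on $\R$, taking Laplace transforms gives
\begin{equation}\label{conv}
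g(x)=\int_0^xW(x-y)\,(\mathcal Gg-cg)(y)\,dy.
\end{equation}

When $m_+=0$, let $W$ be the $c$-scale function of $X$ and define
\begin{equation}\label{w}
w(x)=\begin{cases}x^\gamma,&0\le x\le x_0,\\[2pt]
x^\gamma+\displaystyle\int_{x_0}^xW(x-y)\,y^\gamma\,[c-F(1/y)]\,dy,&x>x_0.\end{cases}
\end{equation}
The closed form uses the following condition.
\begin{enumerate}
\item[(M)] $F$ is nondecreasing on $[0,\theta_0]$.
\end{enumerate}

\begin{theorem}\label{t2}
Assume $m_+=0$.
\begin{enumerate}
\item[(i)] $\psi=C_0x^\gamma$ on $[0,x_0]$ for some $C_0>0$, and $D$ has a component $(0,x^*)$ with $x^*>x_0$.
\item[(ii)] Under (M), $a=\min\{x/x_0,1\}$ maximizes $\A_a\psi(x)$ for every $x\in D$. Moreover $x^*$ is the smallest global minimizer of $w'$, and $\psi=w/w'(x^*)$ on $[0,x^*]$.
\item[(iii)] (M) holds if the claims are at most $x_0$. It also holds if the claim measure has a nonincreasing density and $6m_-\le\gamma_*\rho$.
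\end{enumerate}
\end{theorem}

\begin{proof}
(i) Comparison (b) with $u(x)=\psi(y)(x/y)^\gamma$ shows that $\psi(x)/x^\gamma$ is nondecreasing. For $y=x_0$, comparison (a) applies to the same $u$. So $\psi=C_0x^\gamma$ on $[0,x_0]$. On $(0,x_0]$ we then have $H_\psi=C_0\gamma(1-\gamma)x^{\gamma-2}>0$. By Theorem \ref{t1}(ii), $(0,x_0]\subset D$.

(ii) Let $g=\psi-C_0x^\gamma$. It vanishes on $(-\infty,x_0]$, and $g'$ is bounded and Lipschitz. Also $g'\ge0$, since $\psi/x^\gamma$ is nondecreasing. By (\ref{power}),
\[
\A_ag=\A_a\psi+C_0f_a,\qquad f_a(x)=x^\gamma[c-F(a/x)]\ge0.
\]
By (M), for $x\ge x_0$ the function $f_a(x)$ is nondecreasing in $x$ and nonincreasing in $a$.

We claim that $g$ is convex. Otherwise there is $y$ such that the maximum of $g'$ on $(-\infty,y]$ exceeds $g'(y)\ge0$. Its maximizers form a compact subset of $(x_0,y)$. They lie in $D$, because if $x\notin D$ and $x'>x$, then
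\[
g'(x')\ge1-C_0\gamma(x')^{\gamma-1}>g'(x).
\]
Put $g_\varepsilon=g-g(\cdot-\varepsilon)$, so that $g_\varepsilon/\varepsilon\to g'$ uniformly. For small $\varepsilon$, the maximum of $g_\varepsilon$ on $(-\infty,y]$ is therefore positive, and is attained at a point $x$ with $x,x-\varepsilon\in D\cap(x_0,y)$. Since all jumps are downward, $\A_ag_\varepsilon(x)\le-cg_\varepsilon(x)<0$ for every $a$. But if $a$ is chosen so that $\A_a\psi(x)=0$, then
\[
\A_ag_\varepsilon(x)=-\A_a\psi(x-\varepsilon)+C_0[f_a(x)-f_a(x-\varepsilon)]\ge0.
\]
This contradiction proves the claim.

As $g$ is convex and nondecreasing on $\R$, each term of
\[
\A_ag(x)=\tfrac12\sigma^2a^2g''+a\mu g'+\int[g(x+az)-g(x)-azg'(x)]\,\Pi(dz)-cg
\]
is nondecreasing in $a$. So $a=1$ maximizes $\A_a\psi=\A_ag-C_0f_a$ on $D\cap(x_0,\infty)$. On $(0,x_0]$, (\ref{power}) shows that $a=x/x_0$ is a maximizer.

In particular $\A_1\psi=0$ on $(x_0,x^*)$, and (\ref{conv}) gives
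\[
\psi(x)=C_0w(x)+\int_{x^*}^{x\vee x^*}W(x-y)\,\A_1\psi(y)\,dy.
\]
Since $\A_1\psi\le0$ a.e.\ and $W'\ge0$, we get $C_0w'\ge\psi'\ge1$ everywhere. Moreover $C_0w'=\psi'>1$ on $(0,x^*)$ and $C_0w'(x^*)=1$. This proves (ii).

(iii) If the claims are at most $x_0$, then $F$ is concave on $[0,\theta_0]$, and (M) follows. If the claim measure has a nonincreasing density $f$, then $F$ is locally absolutely continuous and
\[
F'(\theta)/\gamma=\rho-(1-\gamma)\sigma^2\theta-T(\theta),\qquad T(\theta)=\int_0^{1/\theta}z(1-\theta z)^{\gamma-1}f(z)\,dz.
\]
The density $f$ is a mixture of indicators $1_{(0,r)}$, which have first moment $r^2/2$. For such an indicator, with $s=\min\{r,1/\theta\}$,
\[
T(\theta)\le\int_0^sz(1-z/s)^{\gamma-1}dz\le r^2/\gamma.
\]
Hence $T\le2m_-/\gamma\le\rho/3$, and $F'\ge0$ up to $\theta_1=2\rho/(3(1-\gamma)\sigma^2)$. Beyond $\theta_1$ the function $\rho\theta^2-(1-\gamma)\sigma^2\theta^3$ decreases, while $\theta^2T(\theta)=\int_0^1s(1-s)^{\gamma-1}f(s/\theta)\,ds$ is nondecreasing. So $F'$ changes sign only once, which gives (M).
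\end{proof}

We now give conditions under which $D$ is a single interval. Put $K(t)=c+\Pi((-\infty,-t))$ for $t>0$. If the claim tail is log-convex, so is $K$.

\begin{theorem}\label{t3}
Assume one of the following.
\begin{enumerate}
\item[(C1)] $m_-=0$.
\item[(C2)] $m_+=0$ and the claims are at most $x_0$.
\item[(C3)] The claims are at most $M$, where $cM+m_-\le\gamma_*\rho$.
\item[(C4)] $m_+=0$ and $K$ is log-convex.
\item[(C5)] $K$ is log-convex and $2m_-\le\gamma_*\rho$.
\end{enumerate}
Then $\psi$ is concave and $C^2$ on $(0,\infty)$, and $D=(0,b)$.
\end{theorem}

Conditions (C3) and (C5) allow upward jumps of any shape. For a fixed $\nu$ with bounded claims, or with a log-convex claim tail, the corresponding condition holds for all small $k$.

\begin{proof}
By Theorem \ref{t1}(ii) it suffices to prove concavity. Let $U$ be the least concave majorant of $\psi$ on $[0,\infty)$. Then $U\le\bar u$, and $U=\psi$ on $[b,\infty)$. Suppose that $U-\psi$ has a positive maximum $\delta$, attained at $x$. Let $(x_1,x_2)$ be the component of $\{U>\psi\}$ containing $x$, and write $U(y)=py+q$ on it.

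Since $\psi(y)/y\to\infty$ as $y\downarrow0$, we have $x_1>0$ and $q>0$. Also $p>1$, for otherwise $\psi$ would be affine on $[x_1,x_2]$. Write $h=h_U$. The line $py+q$ touches $\psi$ from above at $x_i$. So $x_i\in D$, $\psi''(x_i)\le0$ and $\J_a\psi(x_i)\le\J_aU(x_i)$. For any maximizer $a_i$ of $\A_a\psi(x_i)$ we get
\begin{equation}\label{ends}
h(x_i,a_i)\ge0,\qquad i=1,2.
\end{equation}
On the other hand $U-\delta$ touches $\psi$ from below at $x$, so $h(x,a)\le-c\delta$ for all $a$. We reach a contradiction by finding $a$ with $h(x,a)\ge0$.

When $m_+=0$, we redefine $U(y)=py+q$ for $y>x_2$ in the definition of $h$. This leaves $h$ unchanged on $[x_1,x_2]$, and (\ref{scal}) holds with $y_0=x_1$.

\emph{Step 1: a bound on $U$.} We show that
\begin{equation}\label{elas}
U(y)-U(y-s)\le sU(y)/y\le sp/\gamma_*,\qquad y\in[x_1,x_2],\ s\ge0.
\end{equation}
The first inequality is (\ref{lip}). For the second, let $\varphi(v)=U(y)(v/y)^{\gamma_*}$. Suppose that $U-\varphi$ has a positive maximum $\delta'$ on $[0,y]$, at $v$. Then $U$ is not affine near $v$, so $U(v)=\psi(v)$, and $v\in D$ by (\ref{touch}). By concavity, $\J_a\psi(v)\le\J_aU(v)\le am_+\varphi'(v)$. Hence at $v$, for all $a$,
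\[
\A_a\psi\le\tfrac12\sigma^2a^2\varphi''+a\bar\mu\varphi'-c\varphi-c\delta'\le-c\delta'.
\]
This is impossible in $D$. So $U\le\varphi$ on $[0,y]$, and comparing slopes at $y$ gives (\ref{elas}).

\emph{Step 2: cases (C1)--(C3).} Put $M=0$ in (C1) and $M=x_0$ in (C2). Every $y\in[x_1,x_2]$ with $y\le M$ admits an $a$ with $h(y,a)\ge0$. In (C1) there is no such $y$. In (C2), take $a_1=x_1/x_0$ in (\ref{ends}); then (\ref{scal}) gives $h(y,y/x_0)\ge0$. In (C3), (\ref{elas}) gives
\[
h(y,1)\ge p\,[\rho-(m_-+cy)/\gamma_*]\ge0.
\]
So we may assume $x>M$. On $[x_1\vee M,x_2]\times[0,1]$ we have $y+az\ge0$ for $\Pi$-a.e.\ $z$, so $h$ is jointly concave there. It is nonnegative at some point above each endpoint of the interval, hence also at some point above $x$.

\emph{Step 3: quasi-concavity.} Let $K$ be log-convex. On $[x_1,x_2]$ write $h(y,1)=\rho p+P(y)+S(y)$, where
\[
P(y)=\int_{z>0}[U(y+z)-U(y)]\,\Pi(dz),\qquad S(y)=-\int_0^yU'(v)K(y-v)\,dv.
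\]
The function $P$ is concave and nonincreasing. Let $\xi$ be the measure $-U''$ on $(0,x_1]$, so that $\int v\,\xi(dv)=q$. Since $K$ is locally Lipschitz, for $y>x_1$ we have
\[
S'(y)=K(y)\Big\{\int\Big[\frac{K(y-v)}{K(y)}-1\Big]\xi(dv)-p\Big\}.
\]
Both $K$ and the expression in braces are nonincreasing in $y$. So $S$ is concave while $S'>0$ and nonincreasing afterwards. Thus $h(\cdot,1)$ is concave on an initial interval and nonincreasing on the rest. It is therefore quasi-concave on $[x_1,x_2]$. If $m_+=0$, the same argument applies on $[x_1,\infty)$.

\emph{Step 4: case (C4).} If $x\le x_1/a_1$, then (\ref{ends}) and (\ref{scal}) give $h(x,a_1x/x_1)\ge0$. Otherwise $x_1/a_1<x<x_2/a_2$. The same two inequalities give $h(x_i/a_i,1)\ge0$ for $i=1,2$. By Step 3, $h(x,1)\ge0$.

\emph{Step 5: case (C5).} Since $K$ is convex, the claim measure has a density that is a mixture of indicators $1_{(0,r)}$. By (\ref{elas}),
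\[
\frac{\partial}{\partial a}\,\frac1a\int_0^{ar}[U(y)-U(y-s)]\,ds\le\frac ra\,[U(y)-U(y-ar)]\le\frac{r^2p}{\gamma_*}.
\]
So the downward part of $\J_aU(y)$ decreases in $a$ at rate at most $2m_-p/\gamma_*\le\rho p$. The upward part is nondecreasing in $a$. Hence $h(y,\cdot)$ is nondecreasing, and $h(x_i,1)\ge0$. By Step 3, $h(x,1)\ge0$.
\end{proof}

Finally we treat upward jumps. When $m_-=0$, let $\widehat W$ be the $c$-scale function of $-X$. Put $G(t)=c\int_0^t(t-y)\widehat W(y)\,dy$ for $t\ge0$, and $G(t)=0$ for $t<0$.

\begin{theorem}\label{t4}
Assume $m_-=0$. For $x\in(0,b]$ the maximizer $a^*(x)$ of $\A_a\psi(x)$ is unique and continuous in $x$. There is $\hat x\in(0,b)$ such that $a^*$ increases strictly from $0$ to $1$ on $(0,\hat x]$ and equals $1$ on $[\hat x,b]$. Moreover
\begin{equation}\label{dual}
\psi(x)=\mu/c+x-b-G(b-x),\qquad x\ge\hat x,
\end{equation}
and $b-\hat x$ is the smallest positive root $t$ of
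\begin{equation}\label{root}
\sigma^2G''(t)=\mu+\rho G'(t)+\int zG'(t-z)\,\Pi(dz).
\end{equation}
\end{theorem}

Formula (\ref{dual}) has the form found in \cite{BKY} without reinsurance. Monotonicity of $a^*$ comes from decreasing absolute risk aversion, as in Arrow's portfolio theorem \cite{Ar}. The work lies in showing that $\psi$ has this property.

\begin{proof}
By Theorem \ref{t3}, $\psi$ is concave and $C^2$. By Theorem \ref{t1}(iii), $\psi(b)=\mu/c$. Suppose that $\psi''(x)=0$ for some $x<b$. Let $y\downarrow x$, and let $a$ be a maximizer at $y$. Since $\J_a\psi$ is nonincreasing,
\[
0\le\A_a\psi(y)-\A_a\psi(x)\le|\rho|\,|\psi'(y)-\psi'(x)|-c(y-x),
\]
which is eventually negative. Hence $\psi''<0$ on $(0,b)$. Put
\[
Q(x,a)=\partial_a\A_a\psi(x)=\sigma^2a\psi''(x)+\rho\psi'(x)+\int z\psi'(x+az)\,\Pi(dz).
\]
For $x<b$ and $a>0$, the derivative $Q_a$ exists and is negative; recall that $\psi''=0$ beyond $b$. Also $Q(b,a)=\mu>0$. So $a^*$ is unique and continuous, and equals $1$ near $b$.

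The envelope theorem applied to $\psi''=-H_\psi$ shows that $\psi\in C^3(0,b)$ and
\begin{equation}\label{env}
\A_{a^*(x)}\psi'(x)=0,\qquad0<x<b.
\end{equation}
In particular $\psi'''(b-)=2c/\sigma^2$, so $\psi''$ is locally Lipschitz on $(0,\infty)$. Now $Q$ is $C^1$ for $x<b$ and $a>0$. So $a^*$ is locally Lipschitz, and by (\ref{env}) so is $\psi'''$. Almost everywhere, either $(a^*)'=0$ or $Q_x+Q_a(a^*)'=0$. Differentiating (\ref{env}) therefore gives
\[
\A_{a^*}\psi''=-Q_x\,(a^*)'=Q_a\,((a^*)')^2\le0\quad\text{a.e.\ on }(0,b).
\]
Let $r=\psi''/\psi'$. Subtract $r$ times (\ref{env}) and divide by $\psi'$. With $a=a^*(x)$ this yields
\[
\tfrac12\sigma^2a^2(r''+2rr')+a\rho r'+\int\frac{\psi'(x+az)}{\psi'(x)}\,[r(x+az)-r(x)]\,\Pi(dz)\le0.
\]
We have $r'(b-)>0$ and $r=0$ on $[b,\infty)$. Suppose that $r'>0$ on $(y,b)$ for some $y>0$. Then the integral is nonnegative there, so $r''\le Cr'$ a.e.\ on $(y,b)$. Hence $r'(y)\ge e^{-C(b-y)}r'(b-)>0$. It follows that $r'>0$ on all of $(0,b)$, and $\psi'$ is log-convex.

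Consequently $Q(x,a)/\psi'(x)$ is strictly increasing in $x\in(0,b]$. It is at most $\sigma^2ar(x)+\mu$, and $r(0+)=-\infty$ because $\psi'(0+)=\infty$. This proves the statements about $a^*$.

The function $g(t)=\mu/c-t-\psi(b-t)$ is $C^2$ for $t<b$ and vanishes for $t\le0$. It satisfies $\mathcal Gg-cg=ct$ on $[0,b-\hat x]$, where $\mathcal G$ is the generator of $-X$. Cutting $g$ off beyond this interval and applying (\ref{conv}) gives (\ref{dual}). Equation (\ref{root}) is $Q(b-t,1)=0$.
\end{proof}

\section{The solution of the control problem}

We begin with a verification theorem. Let $u$ be any solution of (\ref{hjb}), and let $D_u=\{u'>1\}$. Let $a^*$ be a Borel function that maximizes $\A_au$ on $D_u$ and equals $1$ elsewhere; the largest maximizer is one choice.

For $\ell>0$ and $n\ge0$, let $\pi_{\ell,n}$ be the following strategy. The retention is $a^*(R_{t-})$. Any excess over $\ell$ is paid at once, and the surplus is reflected at $\ell$. Further dividends are paid at rate $n$ while $R_t\notin D_u$. Thus $\pi_{\ell,0}$ is the barrier strategy at $\ell$ with retention $a^*$.

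\begin{theorem}\label{ver}
The strategies $\pi_{\ell,n}$ exist, and $J(x,\pi)\le u(x)$ for every $\pi$. Suppose that $u'=1$ on $[\ell,\infty)$, or that $m_+=0$, $u'(\ell)=1$ and $x\le\ell$. Then $J(x,\pi_{\ell,n})\to u(x)$ as $n\to\infty$. If moreover $(0,\ell)\subset D_u$, then $J(x,\pi_{\ell,0})=u(x)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Choose a locally bounded Borel version of $u''$ with $u''+H_u\le0$ everywhere and with equality on $D_u$. It\^o's formula holds for functions with an absolutely continuous derivative \cite[Chapter IV, Theorem 71]{P}. Apply it to $e^{-ct}u(R_t+\varepsilon)$ up to $\tau$. Only the last jump can leave $[\varepsilon,\infty)$, and it enters the formula as an increment of $u$. The compensated integrals are martingales by (\ref{lip}). Since $u'\ge1$ and $u\ge0$, we obtain
\begin{equation}\label{ito}
J(x,\pi)+\E\int_0^\tau e^{-ct}\,|\A_{a_t}u(R_t+\varepsilon)|\,dt\le u(x+\varepsilon).
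\end{equation}
Now let $\varepsilon\downarrow0$.

\emph{Existence.} Consider the equation
\[
dY=\beta_1(Y)\,dt+\beta_2(Y)\,dB'+\int\beta_3(Y_-,z)\,N(dt,dz)
\]
with Borel coefficients, $\beta_1,\beta_2$ bounded, $\inf\beta_2>0$ and $|\beta_3(y,z)|\le|z|$. It has a weak solution for every initial law, by Krylov's argument \cite[Section 2.6]{Kr}, which runs as follows. Mollify the coefficients in $y$. The laws of the resulting solutions are tight. Tanaka's formula bounds their expected local times by $C(1+t)$. Hence $\E\int_0^t|\phi(Y_s)|\,ds\le C'(1+t)\|\phi\|_{L^1}$, for them and for any weak limit. On test functions the generators converge boundedly and in $L^1_{\rm loc}$. So the limit solves the martingale problem, and it is therefore a weak solution \cite{Ku}.

Let ${\rm sg}(y)=1$ for $y>0$ and ${\rm sg}(y)=-1$ otherwise. For an integer $j>1/\ell$ put $\alpha(y)=a^*((\ell-|y|)\vee j^{-1})$, which is bounded away from $0$. Take $\beta_2=\sigma\alpha$ and
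\[
\beta_1=-{\rm sg}(y)\big[\rho\alpha-n1_{\{\ell-|y|\notin D_u\}}\big],\qquad\beta_3={\rm sg}(y)(|y|-\alpha z)^+-y.
\]
By Tanaka's formula, $R=\ell-|Y|$ follows $\pi_{\ell,n}$ up to $\tau_j=\inf\{t:R_t\le1/j\}$. Here $B=-\int{\rm sg}(Y_-)\,dB'$, and the local time of $Y$ at $0$ provides the reflection. Concatenate such solutions at the times $\tau_j$, and stop all activity at $\lim\tau_j$. This defines $\pi_{\ell,n}$.

\emph{Lower bound.} Under either hypothesis, $\pi_{\ell,n}$ pays only at surplus levels where $u'=1$. We have $\A_{a^*}u=0$ on $D_u$, and $|\A_{a^*}u|\le C_j$ on $[1/j,\ell]$. It\^o's formula up to $t\wedge\tau_j$, with $t\to\infty$, gives
\[
u(x)\le u(1/j)+J(x,\pi_{\ell,n})+C_j\,\E\int_0^{\tau_j}e^{-ct}1_{\{R_t\notin D_u\}}\,dt.
\]
For $n>0$ the last expectation is at most $J(x,\pi_{\ell,n})/n\le u(x)/n$. Let $n\to\infty$ and then $j\to\infty$. If $(0,\ell)\subset D_u$, the expectation vanishes already for $n=0$, since by the occupation formula $R$ spends no time at $\ell$.
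\end{proof}

Here is the main result of the paper.

\begin{theorem}\label{main}
Let $\mu,\sigma,c,k>0$ and $\int|z|\,\nu(dz)<\infty$. Then $V=\psi$, and this is the only solution of (\ref{hjb}). The ratio $V(x)/x^\gamma$, with $\gamma$ given by (\ref{gamma}), lies between two positive constants on $(0,b]$. The strategies $\pi_{b,n}$ form a maximizing sequence. Moreover:
\begin{enumerate}
\item[(i)] Under any of (C1)--(C5), $V$ is concave and $C^2$ on $(0,\infty)$, and the barrier strategy $\pi_{b,0}$ is optimal for every initial capital.
\item[(ii)] Let $m_+=0$ and assume (M). Let $w$ be given by (\ref{w}), and let $x^*$ be the smallest global minimizer of $w'$. For $x\le x^*$, the barrier strategy at $x^*$ with retention $\min\{R_{t-}/x_0,1\}$ is optimal, and
\[
V(x)=w(x)/w'(x^*).
\]
If in addition the claims are at most $x_0$ or $K$ is log-convex, this strategy is optimal for all $x$, and $V(x)=x-x^*+V(x^*)$ for $x\ge x^*$.
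\item[(iii)] Let $m_-=0$. Then $\pi_{b,0}$ is optimal and $V(b)=\mu/c$. Its retention is continuous and nondecreasing, and equals $1$ exactly from a level $\hat x<b$ on. Formulas (\ref{dual}) and (\ref{root}) hold with $\psi=V$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{ver}, every solution of (\ref{hjb}) equals $V$. The general statements then follow from Theorem \ref{t1}. For (i), combine Theorem \ref{t3} with Theorem \ref{ver} at $\ell=b$. For (ii), combine Theorem \ref{t2} with Theorem \ref{ver} at $\ell=x^*$. Under the additional assumption, (C2) or (C4) holds, so $x^*=b$. Part (iii) follows from (i) and Theorem \ref{t4}.
\end{proof}

For $\nu=0$, part (ii) reduces to the solution of \cite{HT}.

\section{Numerical examples and counterexamples}

The first two examples illustrate the closed form. The last two concern the statement of \cite{LHW} and the need for our hypotheses.

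\begin{example}\label{ex1}
Let $\Pi=\delta_{-1}$, $\mu=7$, $\sigma^2=16$ and $c=11/8$. Then
\[
F_{1/2}(\theta)=4\theta-2\theta^2+\sqrt{(1-\theta)^+}-1.
\]
This function is concave on $[0,1]$, with maximum $11/8$ at $\theta=3/4$, and it is at most $1$ for $\theta\ge1$. So $\gamma=1/2$ and $x_0=4/3$. The claims are at most $x_0$, so Theorem \ref{main}(ii) applies for all $x$. The optimal retention is $\min\{3x/4,1\}$. The diffusion relation $x_0=(1-\gamma)\sigma^2/\mu$ would give $8/7$ instead of $4/3$.
\end{example}

\begin{example}\label{ex2}
Take the parameters $\mu=2$, $\sigma^2=5$, $c=0.05$ of \cite{LHW}, but let catastrophes be losses: $\nu(dz)=e^z1_{\{z<0\}}dz$. By (C4), a barrier is optimal for every $k$. We check (M) for $0<k\le1/2$.

The inequality $((1-t)^+)^\zeta\ge1-\zeta t-(1-\zeta)t^2$, $t\ge0$, gives $F_{1/4}(\theta)\ge\frac12\theta-\frac{27}{32}\theta^2$. The maximum of the right side is $2/27>c$, so $\gamma<1/4$. Next,
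\[
F'(\theta)/\gamma=2+k-5(1-\gamma)\theta-kT_1(k\theta),\qquad T_1(t)=t^{-2}\!\int_0^1\! s(1-s)^{\gamma-1}e^{-s/t}ds.
\]
Hence $\theta_0\le2/3$ and $k\theta_0\le1/3$. For $t\le1/3$, since $(1-tz)^{\gamma-1}$ increases in $z$,
\[
T_1'(t)=\frac1t\int_0^{1/t}z(z-2)(1-tz)^{\gamma-1}e^{-z}dz\ge-(1-2t)^{\gamma-1}t^{-3}e^{-1/t}>-5.
\]
So $F''/\gamma\le-15/4+5/4<0$ on $(0,\theta_0]$, and (M) holds. Theorem \ref{main}(ii) applies for all $x$, with $W(x)=\sum_ie^{r_ix}/\kappa'(r_i)$. Here the $r_i$ are the three roots of $\kappa(r)=c$, where $\kappa(r)=\frac52r^2+(2+k)r-kr/(1+kr)$.
\end{example}

\begin{example}\label{ex3}
Let $\nu\ne0$ be carried by $(0,\infty)$, and suppose that the candidate of \cite{LHW} is defined. Take $\beta=1$ and $s=0$. The candidate uses the roots $d_-<0<d_+$ of
\[
\mu d+d^2\chi(d)=c,\qquad\chi(d)=\frac{\sigma^2}2+\int z^2\int_0^1(1-v)e^{dvz}\,dv\,\Pi(dz).
\]
Its slope exceeds $1$ just below its barrier and equals $1$ above. By the formulas for $C_3$ and $C_4$ in \cite{LHW}, its value at the barrier is $1/d_++1/d_-$.

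Subtracting the two identities $c/d_\pm^2-\mu/d_\pm=\chi(d_\pm)$ gives
\[
\Big(\frac1{d_+}-\frac1{d_-}\Big)\Big[c\Big(\frac1{d_+}+\frac1{d_-}\Big)-\mu\Big]=\chi(d_+)-\chi(d_-)>0.
\]
So the candidate exceeds $\mu/c$ at its barrier. If it were $V$, its barrier would be $b$, where $V(b)=\mu/c$. It is therefore not the optimal return.
\end{example}

\begin{example}\label{ex4}
Fix $\mu,\sigma,c$, a measure $\Pi_+$ on $(0,\infty)$ with finite mean, and any $\lambda\in(0,c)$. Let $\Pi=\Pi_++\lambda\delta_{-z}$. We show that for an interval of claim sizes $z$, no barrier strategy is optimal for all initial capitals, whatever its retention.

Write $\psi_z$ and $b(z)$, for $z\ge0$. The bounds in Steps 1 and 2 of the proof of Theorem \ref{t1} are locally uniform in $(\lambda,z)$. So these functions are relatively compact in $C^1_{\rm loc}(0,\infty)$. Along a convergent sequence, $H_{\psi_z}$ converges locally uniformly, so the limit solves the limiting equation. By uniqueness, $\psi_z'$ and $H_{\psi_z}$ depend continuously on $(\lambda,z)$, locally uniformly in $x$. In particular $b$ is lower semicontinuous.

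We have $b(0)>0$, and $b(z)\le(\mu+\lambda z)/c\le z$ for $z\ge\mu/(c-\lambda)$. So there is a smallest $z_*$ with $b(z_*)\le z_*$, and $z_*>0$. For $z=z_*$ and $y\ge b$,
\[
h_\psi(y,1)=\bar\mu-(c+\lambda)\psi(y)+\lambda\psi(y-z_*).
\]
This is nonpositive, and it is zero at $y=b$. If $b=z_*$, its value at $b+\varepsilon$ would be $\lambda\psi(\varepsilon)-(c+\lambda)\varepsilon$, which is positive for small $\varepsilon$. So $b(z_*)<z_*$, and $h_\psi(y,1)<0$ on $(b(z_*),z_*)$. By Theorem \ref{t1}(iii), $H_\psi<0$ there.

Fix a nondegenerate compact interval $I\subset(b(z_*),z_*)$, and let $z<z_*$ be close to $z_*$. Then $H_{\psi_z}\le-\eta<0$ on $I$. So once $\psi_z'$ exceeds $1$ in $I$, it grows at rate at least $\eta$ up to the end of $I$. Since $\psi_z'\to1$ uniformly on $I$, we get $\psi_z'=1$ on the left half of $I$. Yet $b(z)>z>\max I$.

A barrier at $\ell<b(z)$ is not optimal from $x=b(z)$, because $x-\ell+\psi_z(\ell)<\psi_z(x)$. A barrier at $\ell\ge b(z)$ is not optimal from the interior of the left half of $I$. Indeed, the surplus stays there for a positive time and $\max_a\A_a\psi_z<0$ there, so (\ref{ito}) gives a strict loss.

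For $\Pi_+=\lambda\delta_{3\mu/c}$ and $\lambda\le c/6$, the measure $\Pi$ is finite and $0<m_+-m_-\le\mu/2$. These are the conditions that \cite{LHW} imposes on $\nu$ and $k$.

The same family shows that (M) cannot be omitted from Theorem \ref{t2}(ii). Take $\Pi_+=0$, and $z$ strictly between the levels $x_0$ and $b$ of the model without jumps. By continuity, $z>x_0$ and $z\in D$ for small $\lambda$. The term $\lambda\psi(z-az)$ gives $\A_a\psi(z)$ slope $-\infty$ at $a=1$. So full retention is not a maximizer at $z$.
\end{example}

\section{Conclusion}

We characterized the optimal return of an insurer whose retention acts on its jumps, for a positive mean, a positive volatility and a L\'evy measure with finite first absolute moment. For downward jumps satisfying (M), the linear retention rule of the diffusion model remains optimal up to the first barrier, with the constants $\gamma$ and $x_0$ given by (\ref{gamma}) and the return given by (\ref{w}). A single barrier is optimal under each of (C1)--(C5), but arbitrarily rare catastrophes can destroy this property.

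Some questions remain open. Outside the cases (i)--(iii) of Theorem \ref{main} we have constructed only a maximizing sequence. For upward jumps, the level $b$ and the return below $\hat x$ are determined by (\ref{hjb}) but are not explicit. For two-sided jumps we have no closed form.

\begin{thebibliography}{99}
\bibitem{AKM} Aljaberi, Z., Khedher, A., Mnif, M.: A dynamic optimal reinsurance strategy with capital injections in the Cram\'er--Lundberg model, arXiv:2409.12523.
\bibitem{ALL} Alvarez, O., Lasry, J.-M., Lions, P.-L.: Convex viscosity solutions and state constraints, {\bf J. Math. Pures Appl. 76}, 265--288, 1997.
\bibitem{Ar} Arrow, K. J.: Essays in the Theory of Risk-Bearing, Markham, 1971.
\bibitem{APP} Avram, F., Palmowski, Z., Pistorius, M. R.: On the optimal dividend problem for a spectrally negative L\'evy process, {\bf Ann. Appl. Probab. 17}, 156--180, 2007.
\bibitem{AM05} Azcue, P., Muler, N.: Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model, {\bf Math. Finance 15}, 261--308, 2005.
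\bibitem{AM10} Azcue, P., Muler, N.: Optimal investment policy and dividend payment strategy in an insurance company, {\bf Ann. Appl. Probab. 20}, 1253--1302, 2010.
\bibitem{BKY} Bayraktar, E., Kyprianou, A. E., Yamazaki, K.: On optimal dividends in the dual model, {\bf ASTIN Bull. 43}, 359--372, 2013.
\bibitem{GMRR} Gu\'erin, H., Mata, D., Renaud, J.-F., Roch, A.: Optimization of capital injections and absolutely continuous dividend payments in a diffusion model, arXiv:2609.05440.
\bibitem{HT} H{\o}jgaard, B., Taksar, M.: Controlling risk exposure and dividends payout schemes: insurance company example, {\bf Math. Finance 9}, 153--182, 1999.
\bibitem{I} Ishii, H.: Perron's method for Hamilton--Jacobi equations, {\bf Duke Math. J. 55}, 369--384, 1987.
\bibitem{Kr} Krylov, N. V.: Controlled Diffusion Processes, Springer, 1980.
\bibitem{Ku} Kurtz, T. G.: Equivalence of stochastic equations and martingale problems, in Stochastic Analysis 2010, Springer, 113--130, 2011.
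\bibitem{KKR} Kuznetsov, A., Kyprianou, A. E., Rivero, V.: The theory of scale functions for spectrally negative L\'evy processes, in L\'evy Matters II, Springer, 97--186, 2012.
\bibitem{LHW} Liang, Z., He, L., Wu, J.: Optimal dividend and reinsurance strategy of a property insurance company under catastrophe risk, arXiv:1009.1269.
\bibitem{L} Loeffen, R. L.: On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes, {\bf Ann. Appl. Probab. 18}, 1669--1680, 2008.
\bibitem{LR} Loeffen, R. L., Renaud, J.-F.: De Finetti's optimal dividends problem with an affine penalty function at ruin, {\bf Insurance Math. Econom. 46}, 98--108, 2010.
\bibitem{No} Noba, K.: On the optimality of double barrier strategies for L\'evy processes, arXiv:1908.05906.
\bibitem{OS} {\O}ksendal, B., Sulem, A.: Applied Stochastic Control of Jump Diffusions, Springer, 2005.
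\bibitem{P} Protter, P. E.: Stochastic Integration and Differential Equations, 2nd ed., Springer, 2005.
\bibitem{YY} Yuen, K. C., Yin, C.: On optimality of the barrier strategy for a general L\'evy risk process, arXiv:1101.0447.
\end{thebibliography}
\end{document}
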